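# Weak State Paths in Compressed Hidden Markov Models: Sharp Bounds and Fast Exact Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Forward-backward Gibbs sampling for Hidden Markov Models (HMM) can be accelerated by compressing the observations into blocks and discarding the *weak* state paths, which change state inside a block. Mahmud and Schliep bounded the discarded weight for a single block of a symmetric Gaussian HMM, provided that all its observations stay away from the decision boundaries.

**Results:** We consider HMMs with positive transition probabilities and distinct, positive emission densities. Let $T$ be the sequence length and $r$ the largest odds of leaving a state. We prove a block bound that needs neither symmetry nor Gaussian emissions, and only asks that the block contain no window strongly favoring another state. Under the original hypotheses it is never larger than the original bound, and for self-transition probability at least $1/2$ we find the exact worst-case growth rate. For data from a symmetric HMM with fixed emissions and self-transition probability at least $1/2$, twofold compression can have vanishing total variation error if and only if $r^2T\to0$. For Gaussian emissions we give a compressed sampler that retains the weak paths and is exact on every input. On data from the model it takes expected time $O((1+rT)\log^3T)$ per path after near-linear preprocessing. This time bound assumes a fixed number of states, emissions that stay separated, and transition probabilities at least inverse polynomial in $T$.

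**Conclusions:** Discarding weak paths fails on long sequences, but a bound on their weight can be used to control running time instead of error. For such symmetric models the resulting time is optimal up to logarithmic factors.

## Background

Bayesian segmentation of copy number data alternates between sampling the parameters of an HMM and sampling a state path. With forward-backward recursions [2,3], one path costs $O(TN^2)$ operations for $N$ states, even if it consists of very few segments.

Mahmud and Schliep [1] reduced this cost by forcing the state to be constant on blocks. Their Lemma 1 supports the approximation by bounding the weight of the omitted paths in one block. Later work chooses the blocks with Haar wavelets and keeps the same constraint [4-6]. We know of no sharper bound on the omitted weight, and of no guarantee for the distribution of the entire sampled path.

Other accelerations apply in different settings. For discrete observations, exploiting repetitions gives an exact sampler with a logarithmic speed-up [7]. Ternary segmentation [8] returns $s$ segments in time $O(sN^3\log T)$ from cumulative log-densities, but it is an approximate decoder and does not sample. Resampling on a random grid [9], or proposing from a forward pass at a point estimate [10], gives valid Markov chain updates rather than independent draws from the conditional posterior.

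In this paper we

- generalize the bound of [1] and determine its exact growth rate (Theorem 1),
- find the sequence length at which discarding weak paths stops being accurate, however the blocks are chosen (Theorem 2), and
- sample exactly at compressed cost, with polylogarithmic overhead per segment for symmetric models under the conditions above (Theorem 3).

Several of our tools come from elsewhere. Lemma B is a contour argument in the manner of Peierls [11]. The procedure Draw is a one-dimensional block version of the lazy recursion of Anand and Jerrum [12], whose running time is linear in the number of sites. Convex hulls of cumulative statistics have been used in change-point detection, for example in [13].

## Methods

### HMM

There are $N\ge2$ states with distinct, everywhere positive emission densities $f_1,\dots,f_N$. The initial distribution is $\pi$, and the transition matrix $A=(a_{ij})$ has positive entries. We write $\theta$ for all parameters, $O=o_1,\dots,o_T$ for the observations and $Q=q_1,\dots,q_T$ for a path. A *switch* is a position $u$ with $q_u\ne q_{u+1}$. Put
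$$a=\min_{i,j}a_{ij},\qquad r=\max_i\frac{1-a_{ii}}{a_{ii}},\qquad b_{ij}=\frac{a_{ij}}{a_{ii}}.$$
Then $a\le r$, $b_{ij}\ge a$, $b_{ii}=1$ and $\sum_{j\ne i}b_{ij}\le r$. Moreover,
$$P(Q,O)=\frac{\pi_{q_1}}{a_{q_Tq_T}}\prod_{u\le T}a_{q_uq_u}f_{q_u}(o_u)\prod_{u<T}b_{q_uq_{u+1}}.\tag{1}$$
The HMM is *symmetric* if $a_{ii}=t$ and $a_{ij}=(1-t)/(N-1)$ for $i\neq j$. In that case $r=(1-t)/t$.

### MCMC Sampling

Each Gibbs iteration draws $Q$ from $P(Q\mid O,\theta)$ and then updates $\theta$. For Gaussian emissions with conjugate priors, the update takes time $O(N^2)$ plus the number of segments of $Q$, using prefix sums of $o_u$ and $o_u^2$. We therefore study the first step, and paths are output as lists of segments. Running times count real arithmetic operations, including $\exp$, $\log$, rounding and uniform random numbers.

### Approximate sampling

Given a partition into $T'$ blocks, a path is *weak* if it switches inside a block. The sampler of [1] draws from the posterior conditioned on the path not being weak. Its total variation error is therefore
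$$\varepsilon=P(Q\text{ is weak}\mid O,\theta).$$

First consider one block $o_1,\dots,o_n$. Let $p$ be the distribution of its first state given the earlier observations. Weigh paths on the block by (1), with $p$ in place of $\pi$. Let $R$ be the weight of all paths divided by the weight of the constant paths.

The hypotheses of [1] are the following *margin conditions*. The HMM is symmetric and Gaussian, with common variance $\sigma^2$ and means at least $d$ apart. For some state $x$, every observation lies on the side of $\mu_x$ of the midpoints between $\mu_x$ and its neighboring means, at distance at least $\tau\ge0$ from them. Finally, $p_y\le\alpha p_x$ for all $y$. With $c=e^{-d\tau/(2\sigma^2)}$, Lemma 1 of [1] states that
$$R\le\alpha\left((1+rc)^{n-1}+(N-1)c^{2n/N}(1+r)^{n-1}\right).\tag{2}$$

We use a weaker condition. For $B,\lambda>0$, an interval $J$ is *$(x,B,\lambda)$-quiet* if
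$$\Lambda_{y,x}(I):=\prod_{u\in I}\frac{a_{yy}f_y(o_u)}{a_{xx}f_x(o_u)}\le B\lambda^{|I|}\quad\text{for all }y\ne x\text{ and all intervals }I\subseteq J.$$
The margin conditions give $f_y(o_u)/f_x(o_u)\le e^{-|\mu_y-\mu_x|\tau/\sigma^2}\le c^2$, so they imply this with $B=1$ and $\lambda=c^2$. Larger values of $B$ allow observations on the wrong side of a boundary. Define
$$r_{\rm out}=\sum_{y\ne x}b_{xy},\qquad r_{\rm in}=\max_{y\ne x}b_{yx},\qquad r_{\rm mid}=\max_{y\ne x}\sum_{z\ne x,y}b_{yz},$$
$$\beta=\frac{1-p_x}{p_x},\qquad\kappa=\max_{y\ne x}\frac{a_{xx}}{a_{yy}},\qquad\nu=\lambda(1+Br_{\rm mid}),$$
$$M=\begin{pmatrix}1&r_{\rm out}B\lambda\\ r_{\rm in}&\nu\end{pmatrix},\qquad G_n=(1,\ \beta B\lambda)\,M^{n-1}\begin{pmatrix}1\\ \kappa\end{pmatrix}.$$

**Theorem 1.**

*(a) If the block is $(x,B,\lambda)$-quiet and $p_x>0$, then $R\le G_n-\beta\kappa B\lambda^n$. If also $\nu<1$, then with $W=B\lambda/(1-\nu)$,*
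$$R\le(1+\beta r_{\rm in}W)(1+\kappa r_{\rm out}W)(1+r_{\rm in}r_{\rm out}W)^{n-1}+\beta\kappa B\lambda(\nu^{n-1}-\lambda^{n-1}).\tag{3}$$

*(b) Under the margin conditions, with $B=1$ and $\lambda=c^2$, the number $G_n$ is at most the right side of (2).*

*(c) Assume the margin conditions hold for all values in $[o_-,o_+]$, and let $t\ge1/N$. Put $D(o)=\operatorname{diag}(f_j(o)/f_x(o))$. Let $\rho_*$ be the larger of the spectral radii of $AD(o_-)/t$ and $AD(o_+)/t$. There is $c_0>0$, independent of $n$, such that*
$$c_0\,\rho_*^{\,n-1}\le\sup_{o_1,\dots,o_n\in[o_-,o_+]}R\le\alpha N\rho_*^{\,n-1}.$$

*Proof.* In the Appendix.

**Remark 1** Under the margin conditions and $\nu<1$, the growth factor per observation in (3) is $1+r^2c^2/((N-1)(1-\nu))$. In (2) it is at least $1+rc$. The square appears because a path that leaves $x$ in the interior of a block must also return.

**Remark 2** Let $N=2$, let $p_y=\alpha p_x$, and let all observations lie exactly on the margin. Then $R=G_n/(1+\alpha c^{2n})$, so almost nothing is lost in part (a).

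### Sequence Compression

We now choose blocks to which the bound applies. Put
$$\Delta=\min\Big\{1,\ \min_{i\ne j}\Big(-\log\int\sqrt{f_if_j}\Big)\Big\},\qquad L=\log\frac2a,\qquad h=\frac{\Delta}{3L}.$$
Let $\ell$ be the least power of two with $\ell\ge5L/h$, so that $\ell=\Theta(L^2/\Delta)$. From now on
$$B=h/r,\qquad\lambda=e^{-2h},\qquad\delta=3\ell r.$$

Cut the sequence into *cells* $C_1,\dots,C_{n_c}$ of length $\ell$, the last possibly shorter. Put $J_m=C_{m-1}\cup C_m\cup C_{m+1}$. Cell $m$ is *quiet with label $x$* if $\delta\le1/2$, $3\le m\le n_c-2$, and $J_m$ is $(x,B,\lambda)$-quiet. All other cells are *open*, and $H$ denotes their number.

We have $\Lambda_{y,x}\Lambda_{x,y}=1$ and $B\lambda^\ell\le a^{-1}(a/2)^{10}<1$. Hence labels are unique, and adjacent quiet cells have the same label. The *quiet partition* has one block for each maximal run of quiet cells and one for each position in an open cell. Every run follows an open cell, so $T'\le(\ell+1)H$.

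For Gaussian emissions, with arbitrary variances, $\log(\Lambda_{y,x}(I)\lambda^{-|I|})$ is a linear function of
$$\phi(I)=\Big(|I|,\ \sum_{u\in I}o_u,\ \sum_{u\in I}o_u^2\Big).$$
The *index* is a balanced binary tree over the cells $3,\dots,n_c-2$. Each node stores the convex hull of all points $\phi(I)$ with $I\subseteq J_m$ for some cell $m$ below it. The index depends only on $O$ and $\ell$, so it serves every $\theta$ with the same $\ell$.

### Fast Exact Sampling

Suppose $q_1,\dots,q_s$ have been sampled, where $s$ is a multiple of $\ell$, initially $0$. A quiet cell $m$ with label $x$ is *admissible* if $s\le(m-2)\ell$, or if $s=(m-1)\ell$ and $q_s=x$. Let $m^+$ be the first quiet cell with index at least $m+2$. For admissible $m$, the procedure Draw$(m)$ works as follows.

1. With probability $1-\delta$, return the constant path $x$ on $C_m$.
2. Otherwise call Draw$(m^+)$. Keep only the first state $z$ of its output, and let $v$ be the position of that state. Skip this step if $m^+$ does not exist.
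3. Let $P'$ be the law of the states on $C_m$ given $O$, $q_1,\dots,q_s$ and, if step 2 was performed, $q_v=z$. Return a sample from $(P'-(1-\delta)\mathbf 1_x)/\delta$, where $\mathbf 1_x$ is the point mass at the constant path.

The main loop repeats the following *round*.

1. Let the *target* $m$ be the first admissible cell. If there is none, sample the rest of the path by forward-backward recursions and stop.
2. Sample the states on $C_m$ with Draw$(m)$.
3. Sample the *gap* between position $s$ and $C_m$ by forward-backward recursions, conditioned on the adjacent sampled states. Set $s=m\ell$.

Consecutive rounds with an empty gap in which Draw returns at step 1 merely extend the current segment. We perform them all at once, using one geometric random variable truncated at the end of the run.

## Results

### 2-State HMM

Remark 1 of [1] treats $N=2$, $t=0.9$, $d=1$, $\sigma^2=0.1$, $\tau=0.25$ and $\alpha=1$. There (2) gives $R-1\le1/3$ for $n\le10$. Inequality (3) gives $R-1<0.031$ for $n\le10$, and $R-1\le1/3$ for $n\le243$. The block of our Remark 2 has $R-1>1/3$ at $n=246$.

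### Error on the Whole Sequence

Put $\omega(o)=\min_jf_j(o)/\sum_jf_j(o)$.

**Theorem 2.**

*(a) If $O$ is generated by $\theta$, the quiet partition satisfies*
$$\mathbb E\,T'\le(\ell+1)(4+9NrT/h),\qquad\mathbb E\,\varepsilon\le7\ell r^2T.$$

*(b) For any $O$ and any partition, let $U$ be the set of positions $u\ge2$ that are not last in their block. Then*
$$\varepsilon\ge1-\exp\Big(-\frac{a^2}2\sum_{u\in U}\omega(o_u)\Big).$$

*(c) Fix $f_1,\dots,f_N$ and let $T\to\infty$. Let $O$ be generated by the symmetric HMM with $t=t(T)\ge1/2$. Partitions may depend on $O$ and $\theta$.*

- *If $r^2T\to0$, there are partitions with $\mathbb E\,T'/T\to0$ and $\mathbb E\,\varepsilon\to0$.*
- *If $r^2T\not\to0$, no partitions with $T'\le T/2$ have $\mathbb E\,\varepsilon\to0$.*
- *If $r^2T\to\infty$, all partitions with $T'\le T/2$ have $\mathbb E\,\varepsilon\to1$.*

*Proof.* In the Appendix.

### Running Time

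**Theorem 3.** *Let the emissions be Gaussian. The index is needed only if $\ell\le T$, and it can be built in time $O(T\ell\log^2T)$. Given the index, for every $O$ and $\theta$ the sampler returns a path with law exactly $P(Q\mid O,\theta)$, in expected time*
$$O\big(N^2(\ell+\log^2T)H+N^2\ell rT\big).$$
*If $O$ is generated by $\theta$, the expected time is*
$$O\big(N^2(\ell+\log^2T)(1+NrT/h)\big).$$
*For fixed $N$, $\Delta$ bounded below and $a\ge T^{-O(1)}$, this is $O((1+rT)\log^3T)$, and the index takes time $O(T\log^4T)$.*

*Proof.* In the Appendix.

**Remark 3** Averaged over data from the model, a posterior draw has the law of the hidden path. In a symmetric HMM it thus has $(1-t)(T-1)$ switches on average. For $t\ge1/2$, listing its segments already takes time $\Omega(1+rT)$.

## Discussion

### Approximate vs. Exact Sampling

For a fixed symmetric model with $t\geq 1/2$, Theorem 2 shows that no choice of blocks, wavelet-based or otherwise, gives both twofold compression and an accurate path distribution on long sequences. This concerns the law of the whole path. Individual marginals may still be accurate, as the experiments in [1] indicate.

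The sampler of Theorem 3 leaves the Gibbs transition kernel unchanged. Suppose $\theta$ is drawn from the prior, $O$ is drawn from $\theta$, and the chain is stationary. Then the current parameter and the data have the same joint law as $(\theta,O)$ at every iteration. The expected cost of a path is therefore at most the prior mean of the bound in Theorem 3. One index is built for each value of $\ell$ that occurs.

### Limitations

We have not implemented the sampler, and its constants are not optimized. It compresses only if $3\ell r\le1/2$, which requires much longer segments than in the 2-state example. Its time bound deteriorates as two emission densities approach each other. Since $r$ is a maximum over states, one state with a low self-transition probability removes the gain. We make no claim about the number of Gibbs iterations needed for convergence.

## Conclusions

The weak paths of a quiet block are controlled by a $2\times2$ matrix. In symmetric models with fixed emissions they can be discarded only while $r^2T$ is small. For Gaussian emissions they can instead be sampled lazily, which keeps the posterior exact at compressed cost. It remains open to replace $rT$ by the expected number of switches for arbitrary transition matrices, and to remove the dependence on $\Delta$.

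## Appendix

Call a path *$x$-free* on an interval $I$ if it avoids $x$ there. For $y\ne x$ let
$$F_y(I)=\sum\ \prod_{u\in I}\frac{a_{q_uq_u}f_{q_u}(o_u)}{a_{xx}f_x(o_u)}\prod_{u,u+1\in I}b_{q_uq_{u+1}},$$
where the sum runs over the $x$-free paths on $I$ that start in $y$.

**Lemma A.** *If $I$ has length $k$ and lies in an $(x,B,\lambda)$-quiet interval, with any $B,\lambda>0$, then $F_y(I)\le B\lambda\nu^{k-1}$.*

*Proof.* There are $\binom{k-1}{j}$ ways to place $j$ switches. The resulting $j+1$ constant pieces contribute at most $B^{j+1}\lambda^k$. Summing the transition factors over the successive states gives at most $r_{\rm mid}^{\,j}$. Hence
$$F_y(I)\le\sum_j\binom{k-1}{j}B^{j+1}\lambda^kr_{\rm mid}^{\,j}=B\lambda\nu^{k-1}.\qquad\square$$

### Proof of Theorem 1

*(a)* Divide all weights by that of the constant path $x$, and group the paths by the set of positions at which they are in $x$. By (1) and Lemma A, each maximal $x$-free interval of length $k$ contributes at most $B\lambda\nu^{k-1}$, times an entry factor and an exit factor.

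The entry factor is $\beta$ if the interval begins the block and $r_{\rm out}$ otherwise. The exit factor is $\kappa$ if it ends the block and $r_{\rm in}$ otherwise. The sum of these products over all groups is the expansion of $G_n$.

In this estimate the constant path $x$ accounts for $1$. The other constant paths account for $\beta\kappa B\lambda^n$, the term $j=0$ in Lemma A for the whole block. So the weak paths weigh at most $G_n-1-\beta\kappa B\lambda^n$. The constant paths weigh at least $1$, which gives the first claim.

Now let $\nu<1$. The spectral radius $\rho\ge1$ of $M$ satisfies $(\rho-1)(\rho-\nu)=r_{\rm in}r_{\rm out}B\lambda$. Hence $\rho\le1+r_{\rm in}r_{\rm out}W$.

The group that never visits $x$ contributes $\beta\kappa B\lambda\nu^{n-1}$ to $G_n$. Split every other group at its first and last visit to $x$. The possible prefixes sum to at most $1+\beta r_{\rm in}W$, and the possible suffixes to at most $1+\kappa r_{\rm out}W$. The middle part contributes $(M^k)_{11}\le\rho^k\le\rho^{n-1}$ for some $k<n$. This proves (3).

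*(b)* Here $\kappa=1$, $\beta\le(N-1)\alpha$ and $\alpha\ge1$. Expanding $G_n$ shows that it is at most
$$\alpha\sum_{q\in\{1,\dots,N\}^n}\Big(\frac r{N-1}\Big)^{\#\text{switches}}c^{\,2\#\{u:\,q_u\ne x\}}.$$
This is the sum estimated in [1], and we recall the estimate. Classify paths by their most frequent state, breaking ties by first occurrence. By symmetry each class has $\binom{n-1}k(N-1)^k$ paths with $k$ switches. Such a path has at least $k/2$ positions outside $x$, so the class of $x$ contributes at most $\alpha(1+rc)^{n-1}$. Paths in any other class have at least $n/N$ positions outside $x$, so each such class contributes at most $\alpha c^{2n/N}(1+r)^{n-1}$.

*(c)* Since $t\ge1/N$, the matrix $S=A/t$ is symmetric and positive semidefinite. The spectral radius of $SD(o)$ equals
$$\|S^{1/2}D(o)^{1/2}\|^2=\max_{\|w\|=1}\sum_jD_{jj}(o)\,(S^{1/2}w)_j^2.$$
Each $D_{jj}(o)$ is the exponential of an affine function of $o$. The expression is therefore convex in $o$, and at most $\rho_*$ on $[o_-,o_+]$.

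Write $D_u=D(o_u)$. Its entries are at most $1$, and $\|D_u^{1/2}SD_{u+1}^{1/2}\|\le\rho_*$. The total relative weight is
$$(p/p_x)^{\mathsf T}D_1SD_2\cdots SD_n\mathbf 1\le\|D_1^{1/2}p/p_x\|\;\rho_*^{\,n-1}\,\|D_n^{1/2}\mathbf 1\|\le\alpha N\rho_*^{\,n-1}.$$
This gives the upper bound.

For the lower bound, let all observations equal the endpoint attaining $\rho_*$. Let $w>0$ be the unit Perron vector of the positive semidefinite matrix $D^{1/2}SD^{1/2}$. The paths that start and end in $x$ weigh $((D^{1/2}SD^{1/2})^{n-1})_{xx}\ge w_x^2\rho_*^{\,n-1}$. The constant paths weigh at most $\alpha N$. Take $c_0=w_x^2/(\alpha N)$. $\square$

### Quiet cells

We now use the parameters of *Sequence Compression*. Note that $L>1$ and $h<1$. If $\delta\le1/2$, then $r\le h$, so $B\ge1$. Also $\nu\le e^{-2h}(1+h)\le e^{-h}$. Lemma A therefore gives, for $I\subseteq J_m$ with $m$ quiet,
$$F_y(I)\le Be^{-h|I|},\qquad\text{where}\qquad\sum_{k>k_0}Be^{-hk}\le\frac{e^{-hk_0}}r\quad(k_0\ge0).\tag{4}$$

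Let $m$ be quiet with label $x$. An *excursion* is a maximal $x$-free subinterval of $J_m$ that meets $C_m$. It is *long* if it contains an endpoint of $J_m$, and *short* otherwise. A path is constantly $x$ on $C_m$ exactly when it has no excursion.

**Lemma B.** *Let $m$ be quiet with label $x$. Condition on $O$ and on one of the following:*

*(i) the states at any set of positions outside $J_m$;*

*(ii) the states at any set of positions outside $C_m\cup C_{m+1}$, including $q_{(m-1)\ell}=x$.*

*Then a given interval $I$ is a short excursion with probability at most $r^2\max_yF_y(I)$. A long excursion exists with probability at most $r^2/8$. The path is constantly $x$ on $C_m$ with probability at least $1-\delta$.*

*Proof.* In both cases an excursion $I$ contains no conditioned position, and it contains neither position $1$ nor position $T$. Replace the states on $I$ by $x$. The new path still satisfies the conditioning.

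Let $i$ and $i'$ be the states just before and after $I$. By (1), the paths with excursion $I$ that are mapped to a given path have total weight, relative to that path, at most
$$\frac{\big(\sum_{y\ne x}b_{iy}F_y(I)\big)\max_{z\ne x}b_{zi'}}{b_{ix}\,b_{xi'}}.$$
Summing over image paths, any upper bound on this ratio that is uniform in $i,i'$ bounds the probability of the excursion.

For a short excursion $i=i'=x$, and the ratio is at most $r^2\max_yF_y(I)$. There are at most $2\ell$ starting points. By (4), short excursions have total probability at most $2\ell r$.

For a long excursion, use $\sum_yb_{iy}\le1+r\le2$ and $b_{zi'}\le1$. The ratio is at most $2a^{-2}\max_yF_y(I)$. A long excursion has length greater than $\ell$, and there are at most two candidates of each length. Since $e^{-h\ell}\le(a/2)^5$, their total probability is at most
$$\frac{4a^{-2}(a/2)^5}{r}=\frac{a^3}{8r}\le\frac{r^2}8.$$
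Finally, $2\ell r+r^2/8\le\delta$. $\square$

**Lemma C.** *Fix a path with $K$ switches, and draw the observations independently from its emission densities. Suppose $\delta\le1/2$, $3\le m\le n_c-2$, and the path equals $x$ on $J_m$. Then cell $m$ is quiet with label $x$ with probability at least $1-6N\ell r/h$. For any value of $\delta$,*
$$\mathbb E\,H\le4+3K+6NrT/h.$$
*In particular, $\mathbb E\,H\le4+9NrT/h$ if $O$ is generated by $\theta$.*

*Proof.* Put $\eta=1/(2L)\le1/2$ and fix $y\ne x$. The function $\psi(s)=\log\int f_y^sf_x^{1-s}$ is convex, with $\psi(1)=0$ and $\psi(1/2)\le-\Delta$. Hence $\psi(1-\eta)\le-2\eta\Delta=-3h$.

For a fixed starting position $u_0$, it follows that
$$X_k=\prod_{u=u_0}^{u_0+k-1}\Big(e^{3h}\,\frac{f_y(o_u)}{f_x(o_u)}\Big)^{1-\eta}$$
is a nonnegative supermartingale with $X_0=1$, as long as the window stays in $J_m$.

We have $a_{yy}/a_{xx}\le1+r\le e^h$. So if the window of length $k$ starting at $u_0$ violates quietness for $y$, then $X_k>B^{1-\eta}$. Ville's inequality [14] states that a nonnegative supermartingale starting at $1$ ever reaches a level $\xi$ with probability at most $1/\xi$. Since $B\le1/a$, we have $B^\eta\le\sqrt e$, so the probability of a violation is at most $B^{\eta-1}\le2r/h$. Summing over the $3\ell$ starting positions and over $y$ proves the first claim.

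Each switch lies inside at most three of the intervals $J_m$. At most four cells are excluded by their index, and at most $T/\ell$ cells remain. This gives the bound on $\mathbb E\,H$ when $\delta\le1/2$. When $\delta>1/2$, we have $H\le T/\ell+1\le6rT+1$, and the bound holds as well. For the last claim use $\mathbb E\,K\le rT$. $\square$

### Proof of Theorem 2

*(a)* The bound on $T'$ follows from $T'\le(\ell+1)H$ and Lemma C.

Since the partition is a function of $O$, the expectation $\mathbb E\,\varepsilon$ is the probability that the true path is weak. A weak path has an excursion at some quiet cell $m$.

A short excursion requires switches at both of its ends. There are at most $6\ell^2$ possible pairs of positions, and each pair has prior probability at most $r^2$. By Lemma B, a long excursion has probability at most $r^2/8$ given any $O$ for which $m$ is quiet. Summing $7\ell^2r^2$ over at most $T/\ell$ cells proves the claim.

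*(b)* Let $U'$ consist of the even or the odd elements of $U$, whichever carry at least half of $\sum_{u\in U}\omega(o_u)$. Condition on $O$ and on all states outside $U'$. The states in $U'$ are then independent, and for each $u\in U'$ and each $j$,
$$P(q_u=j\mid\text{rest})=\frac{a_{q_{u-1}j}\,f_j(o_u)\,a_{jq_{u+1}}}{\sum_ia_{q_{u-1}i}\,f_i(o_u)\,a_{iq_{u+1}}}\ge a^2\omega(o_u).$$
Thus $q_u=q_{u+1}$ has conditional probability at most $1-a^2\omega(o_u)$. A path that is not weak satisfies all these equalities. Multiplying the probabilities gives the bound.

*(c)* Choose $\omega_0>0$ such that $\{\omega<\omega_0\}$ has probability at most $1/8$ under every $f_j$. Apply Hoeffding's inequality conditionally on the path. With probability at least $1-e^{-T/32}$, at most $T/4$ observations have $\omega(o_u)<\omega_0$.

If $T'\le T/2$, then $|U|\ge T/2-1$. On the event above, $\sum_{u\in U}\omega(o_u)\ge\omega_0(T/4-1)$. Since $a\ge r/(2N)$, part (b) gives both negative statements.

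Now let $r^2T\to0$. Then $r\to0$, $\ell=\Theta(\log^2(1/r))$ and $\ell r/h\to0$. For those $T$ with $T\le r^{-1/2}$, use a single block, which has $\mathbb E\,\varepsilon\le rT\le\sqrt r$. For the other $T$ we have $\ell/T\to0$. Put $\Gamma=(r^2T)^{-1/2}$, which tends to infinity, and place $u$ and $u+1$ in the same block exactly when
$$P(q_u\ne q_{u+1}\mid O)\le2\Gamma r^2.$$
Then $\varepsilon\le2\Gamma r^2T\to0$. It remains to show that few cuts are made.

All but $o(T)$ pairs $u,u+1$ lie within one cell $m$ with $3\le m\le n_c-2$. By Lemma C, with probability $1-o(1)$ the true path is constant on $J_m$, say equal to $x$, and $m$ is quiet with label $x$. On this event Lemma B gives
$$P(q_u\ne x\mid O)\le r^2\Big(V_u+\frac18\Big),\qquad V_u=\sum_{I:\,u\in I\subseteq J_m}\ \sum_{y\ne x}F_y(I).$$

Condition only on the true path being $x$ on $J_m$. Use subadditivity of the square root, together with $\int\sqrt{f_yf_x}\le e^{-\Delta}$ and $\sum_z\sqrt{b_{yz}}\le1+\sqrt{Nr}$. This gives
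$$\mathbb E\sqrt{V_u}\le\sum_{k\ge1}kN\big(1+\sqrt{Nr}\big)^{k-1}e^{-\Delta k}=O(1).$$
By Markov's inequality, $V_u+1/8\le\Gamma$ with probability $1-o(1)$, and the same holds for $V_{u+1}$. So $u$ and $u+1$ share a block with probability $1-o(1)$, uniformly in $u$. Hence $\mathbb E\,T'=o(T)$. $\square$

### Proof of Theorem 3

If there are no quiet cells, the algorithm is ordinary forward-backward sampling. It takes time $O(N^2T)=O(N^2\ell H)$. We may therefore assume $\delta\le1/2$ and $\ell\le T$.

*Compression.* The convex hull of $k$ points in $\mathbb R^3$ can be built in time $O(k\log k)$ [15]. Within the same time it can be preprocessed so that any linear function is maximized over it in time $O(\log k)$ [16]. Each of the $O(\log T)$ levels of the index involves $O(T\ell)$ points, which gives the construction time.

With $N-1$ maximizations we can decide whether all cells below a node are quiet with label $x$. Testing one cell for all labels thus costs $O(N^2\log T)$. Finding the end of a run visits $O(\log T)$ nodes and costs $O(N\log^2T)$. There are at most $H$ runs, so all runs are listed in time $O(HN^2\log^2T)$. With this list, $m^+$ is found in constant time, because it lies in the same run as $m$ or in the next one.

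*Exactness.* Fix $q_1,\dots,q_s$. We show by downward induction on admissible $m$ that Draw$(m)$ has the conditional posterior law of the states on $C_m$.

If $m^+$ exists, it is admissible, and its first position $v$ lies to the right of $J_m$. By Lemma B, $P'$ gives the constant path mass at least $1-\delta$, so step 3 samples from a probability distribution. By induction, and because the recursive call uses fresh randomness, $z$ has the law of $q_v$ given $O$ and $q_1,\dots,q_s$. The output therefore has law
$$(1-\delta)\mathbf 1_x+\delta\,\mathbb E_z\frac{P'-(1-\delta)\mathbf 1_x}{\delta}=\mathbb E_zP',$$
which is the required law. If $m^+$ does not exist, the same identity holds without the average.

The target of a round depends only on the data and the states already sampled. By the chain rule, the main loop produces an exact posterior sample.

*Time.* Step 3 of Draw needs forward-backward recursions from $s$ to $v$, or to $T$ if there is no $v$. Augment the state by one bit that records whether the path has been outside $x$ within $C_m$. The recursions then give the mass $w$ of the constant path under $P'$, and a sample from $P'$ conditioned on differing from that path. We return the constant path with probability $(w-1+\delta)/\delta$, and the conditioned sample otherwise. This costs $O(N^2\ell)$ per cell read, so it suffices to count cells read.

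Say that a round *fails* if its top-level call does not return at step 1. Each quiet cell is a target at most once, so the expected number of failures is at most $\delta T/\ell$.

Treat the final stretch as a gap. A cell in a gap is either open, or is a quiet cell directly after a target whose last state differs from their common label. The second case requires a failure. So the gaps contain at most $H+\delta T/\ell$ cells in expectation.

Put $m^{(0)}=m$ and $m^{(k)}=(m^{(k-1)})^+$, with value $n_c+1$ when no such cell exists. In a round with target $m$, the call Draw$(m^{(k-1)})$ reaches step 3 with probability at most $\delta^k$. It then reads the gap and the cells $m,\dots,m^{(k)}-1$. In particular, each gap cell is read at most $1+\sum_{k\ge1}\delta^k\le2$ times in expectation.

The range $m,\dots,m^{(k)}-1$ contains at most $2k$ quiet cells. Consequently a given open cell lies in this range for at most $2k$ quiet cells $m$. The expected number of the remaining reads is at most
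$$\sum_{k\ge1}\delta^k\sum_{m\text{ quiet}}(m^{(k)}-m)\le\sum_{k\ge1}2k\delta^k\Big(\frac T\ell+H\Big)\le8\delta\Big(\frac T\ell+H\Big).$$

A batch of skipped rounds costs $O(1)$ and ends at a failure or at the end of a run. Sampling therefore takes expected time
$$O\big(N^2\ell\,(H+\delta T/\ell)\big)=O\big(N^2\ell\,(H+rT)\big).$$
Adding the compression time gives the first bound, and Lemma C gives the second. For the last statement, $L=O(\log T)$ implies $1/h=O(\log T)$ and $\ell=O(\log^2T)$. $\square$
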